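\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LT}{\mathcal{L}_T}
\newcommand{\Lint}{\mathcal{L}_{\mathrm{int}}}
\newcommand{\Lord}{\mathcal{L}_{\mathrm{ord}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Masked Diffusion Models are Plainly\\ Learned-Order Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion model (MDM) can be given a separate noise schedule at each position. Garg, Kohli and Sarawagi showed that its variational loss is then an average of autoregressive losses, under a distribution on orders set by the schedules. Their proof follows the schedule through two telescoping calculations. We give a shorter proof that needs neither. Read backwards, a masking trajectory has the same transition probabilities under the true process and under the model, except for one network probability per revealed token. The loss is therefore a sum with one term per token, and sorting the terms gives the theorem. The proof starts from the trajectory ELBO, allows time-dependent networks and justifies the continuous-time limit. One use of independence gives the same identity for the integral loss used in training.
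\end{abstract}

\section{Introduction}

Autoregressive models generate a sequence one token at a time in a chosen order. Masked diffusion models \cite{austin,sahoo,shi} instead learn to undo a process that hides tokens at random times. When all positions share a noise schedule, the diffusion loss equals the autoregressive loss averaged over a uniformly random order \cite{hoogeboom,ou,zheng}.

Garg, Kohli and Sarawagi \cite{garg} extended this to position-dependent, or multivariate, schedules. The average is no longer uniform, so learning the schedules amounts to learning a distribution on orders. Their proof has four parts. It finds the law of the time at which the reverse process reveals a token, by a telescoping product and a limit. It then tabulates the forward and reverse kernels of one token, splits their log-ratio into three cases, and telescopes again. Next it passes to many tokens and to continuous time. Finally it groups trajectories by order. Every schedule factor in the log-ratio eventually cancels, which prompts a question: \textit{can the equivalence be proved without writing those factors down?}

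\paragraph{Our Contributions}
We give such a proof of the decomposition (Proposition~\ref{prop:main}). The first of the four parts is unnecessary, because the ELBO is an expectation under the forward process. The second becomes a comparison of two kernels that differ in one factor, made for all tokens at once. The limit is an application of bounded convergence, and the grouping by order is kept. The law of the reverse transition times (Proposition~\ref{prop:times}) is no longer an ingredient, and it too follows without calculation. Appendix~\ref{app:related} credits the ideas used, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Background}

Fix a sequence $\x_0$ of $L$ tokens from a finite vocabulary, and let $\m$ be an extra mask symbol. Position $\ell$ has a schedule $\alpha_{t,\ell}$, strictly decreasing and absolutely continuous on $[0,1]$, with $\alpha_{0,\ell}=1$ and $\alpha_{1,\ell}=0$.

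The forward process $q$ treats positions independently. A token visible at time $s$ is still visible at time $t>s$ with probability $\alpha_{t,\ell}/\alpha_{s,\ell}$, and masks are permanent. Equivalently, draw independent \emph{masking times} $\tau_\ell\in(0,1)$ with $\Pr(\tau_\ell>t)=\alpha_{t,\ell}$, hence with densities $-\alpha'_{t,\ell}$, and set
\begin{equation}\label{eq:forward}
\x_t^\ell=\m\ \text{ if }\tau_\ell\le t,\qquad \x_t^\ell=\x_0^\ell\ \text{ otherwise.}
\end{equation}
This is the same Markov process: a token visible at time $s$ has only one possible past, and $\Pr(\tau_\ell>t\mid\tau_\ell>s)=\alpha_{t,\ell}/\alpha_{s,\ell}$.

For $s<t$, the posterior $q(\x_s\mid\x_t,\x_0)$ also treats positions independently and keeps visible tokens. The mean-parameterized model $p_\theta(\x_s\mid\x_t)$ is defined by replacing the unknown $\x_0^\ell$ in this posterior with a draw from a network $\mu_\ell(\cdot\mid\x_t,t)$. The network outputs a distribution on the vocabulary and is measurable in $t$. At a position masked in $\x_t$, the two kernels are thus
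\begin{equation}\label{eq:kernels}
\begin{aligned}
q(\x_s^\ell\mid\x_t,\x_0)&=(1-r_\ell)\,\delta_\m+r_\ell\,\delta_{\x_0^\ell},\\
p_\theta(\x_s^\ell\mid\x_t)&=(1-r_\ell)\,\delta_\m+r_\ell\,\mu_\ell(\cdot\mid\x_t,t).
\end{aligned}
\end{equation}
Here $r_\ell=\Pr(\tau_\ell>s\mid\tau_\ell\le t)=(\alpha_{s,\ell}-\alpha_{t,\ell})/(1-\alpha_{t,\ell})$. We will never use its value.

The model starts from the all-mask sequence $\x_1$, so the prior term $-\log p(\x_1)$ is zero. On the grid $t_j=j/T$, the negative ELBO, or \emph{trajectory loss}, is
\begin{equation}\label{eq:elbo}
\LT=\E_q\left[-\log\frac{\prod_{j=1}^T p_\theta(\x_{t_{j-1}}\mid\x_{t_j})}{\prod_{j=1}^T q(\x_{t_j}\mid\x_{t_{j-1}})}\right].
\end{equation}
For a partly masked copy $\z$ of $\x_0$ with $\z^\ell=\m$, write
\[
c_\ell(\z,t)=-\log\mu_\ell(\x_0^\ell\mid\z,t)\in[0,\infty]
\]
for the cost of predicting token $\ell$. Training uses the \emph{integral loss}
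\begin{equation}\label{eq:int}
\Lint=\sum_{\ell=1}^L\int_0^1\frac{-\alpha'_{t,\ell}}{1-\alpha_{t,\ell}}\;
\E_q\big[\mathbf 1\{\x_t^\ell=\m\}\,c_\ell(\x_t,t)\big]\dd t,
\end{equation}
in which visible positions contribute zero. The indicator is often omitted, with the convention that the network copies visible tokens. In \cite{garg} one symbol denotes both losses. We treat both, and assume no relation between them.

Call the network \emph{regular} if each function $t\mapsto c_\ell(\z,t)$ is bounded and almost everywhere continuous. Any softmax network with logits continuous in $t\in[0,1]$ is regular.

\section{From Masked Diffusion to Learned-Order Autoregression}

\subsection{Reading the ELBO as an Average over Orders}

Generation runs from $t=1$ to $t=0$, so the token masked last is decoded first. Define the \emph{decoding order} $\pi$ by $\tau_{\pi(1)}>\dots>\tau_{\pi(L)}$. The times are independent and have densities, so ties have probability zero and $\pi$ has the law
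\begin{equation}\label{eq:order}
P(\pi)=\int_{\Omega_\pi}\prod_{\ell=1}^L\big(-\alpha'_{u_\ell,\ell}\big)\dd u,
\qquad
\Omega_\pi=\{u\in(0,1)^L: u_{\pi(1)}>\dots>u_{\pi(L)}\}.
\end{equation}
Let $\x_{\pi(<i)}$ be $\x_0$ with positions $\pi(i),\dots,\pi(L)$ masked.

\begin{proposition}[the decomposition of {\cite[Section 3.1]{garg}}]\label{prop:main}
Let
\[
\Lord=-\E_{\pi\sim P}\left[\sum_{i=1}^L\E_{\tau_{\pi(i)}\mid\pi}
\Big[\log\mu_{\pi(i)}\big(\x_0^{\pi(i)}\mid\x_{\pi(<i)},\tau_{\pi(i)}\big)\Big]\right].
\]
\begin{enumerate}
\item[(a)] For every regular network, $\lim_{T\to\infty}\LT=\Lord$.
\item[(b)] For every network, $\Lint=\Lord$ in $[0,\infty]$.
\item[(c)] For every time-independent network,
\[
\lim_{T\to\infty}\LT=\Lint=-\E_{\pi\sim P}\big[LL_\pi(\x_0)\big],
\quad\text{where}\quad
LL_\pi(\x_0)=\sum_{i=1}^L\log\mu_{\pi(i)}\big(\x_0^{\pi(i)}\mid\x_{\pi(<i)}\big).
\]
\end{enumerate}
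\end{proposition}

Each loss will turn out to equal $\E\sum_\ell c_\ell(\x_{\tau_\ell},\tau_\ell)$. In words, every token is charged once, at its own masking time.

The statement makes three points of \cite{garg} precise. First, the assumptions on the schedules lose no generality. For decreasing schedules with values in $[0,1]$, the weights \eqref{eq:order} sum to $\prod_\ell\int_0^1(-\alpha'_{t,\ell})\dd t$, which is $1$ only if each schedule is absolutely continuous with endpoints $1$ and $0$. Second, $\Omega_\pi$ is printed in \cite{garg} with increasing times. That describes the masking order, which must be reversed to match the contexts $\x_{\pi(<i)}$. Third, the identity for the trajectory loss holds in the limit $T\to\infty$, as in the original proof, and for time-dependent networks this limit needs some regularity. Section~\ref{sec:examples} shows that the last two adjustments are necessary.

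\subsection{Decoding Times under a Noise Schedule}

The masking times also describe the sampler.

\begin{proposition}[cf.\ {\cite[Section 3.2]{garg}}]\label{prop:times}
Run the $T$-step model with any network, and let $t_\ell^*$ be the smallest grid time at which position $\ell$ is masked. Then $(t_\ell^*)_\ell$ has the law of $(\lceil T\tau_\ell\rceil/T)_\ell$. In particular, the $t_\ell^*$ are independent, $\Pr(t_\ell^*\le t)=1-\alpha_{t,\ell}$ at each grid time $t$, and $(t_\ell^*)_\ell$ converges in law to $(\tau_\ell)_\ell$ as $T\to\infty$.
\end{proposition}

In continuous time, training and sampling therefore use the same distribution on orders.

\section{Examples}\label{sec:examples}

\paragraph{Direction of the order.}
Take $L=2$, $\alpha_{t,1}=1-t^2$ and $\alpha_{t,2}=1-t$, so that $\Pr(\tau_1>\tau_2)=\int_0^1 2t\cdot t\dd t=2/3$. Let the network give the correct token probability $1/2$, except that it gives $1/4$ at position $1$ when both positions are masked. The order $(1,2)$ costs $3\log2$ and the order $(2,1)$ costs $2\log 2$, so $\Lord=\frac83\log2$. Direct evaluation of \eqref{eq:int} agrees:
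\[
\Lint=\Big(\int_0^1 2t(1+t)\dd t+1\Big)\log 2=\tfrac83\log2 .
\]
Increasing times in $\Omega_\pi$ would give the wrong value $\frac73\log2$. A shared schedule gives $\frac52\log 2$, so the loss does depend on the schedules.

\paragraph{The limit.}
In the same example, identity \eqref{eq:finite} below gives
\[
\LT=\big(2+\Pr(\lceil T\tau_2\rceil\le\lceil T\tau_1\rceil)\big)\log2>\tfrac83\log2
\]
for every finite $T$.

\paragraph{Regularity.}
Neither half of the hypothesis in (a) can be dropped. Take $L=1$ and $\alpha_{t,1}=1-t$. If the correct token has probability $1-t$, then $\LT=\infty$ for every $T$, while $\Lord=1$. If it has probability $1/2$ at rational times and $1/4$ otherwise, then $\LT=\log2$, while $\Lord=\log4$.

\section{Discussion and Future Work}

The cancellation behind Proposition~\ref{prop:main} has a single cause: the two lines of \eqref{eq:kernels} contain the same $r_\ell$. The schedules matter only through the law of the masking times. If the model reveals tokens at rates different from those of the posterior, a mismatch term remains in the loss, as in \cite{amin,hong}. We have not treated such models, which include those with state-dependent orders \cite{wang}. It would be useful to know how much of their analysis can be shortened in the same way.

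\begin{thebibliography}{99}
\small
\bibitem{ahmed} M.~Ahmed, L.~Chebbah, J.~Dinh, M.~Patterson and H.~Venkateswara. Domino: Joint unmasking via first-order Markov chain for few-step masked diffusion. arXiv:2611.18645, 2026.
\bibitem{amin} A.~N. Amin, N.~Gruver and A.~G. Wilson. Why masking diffusion works: Condition on the jump schedule for improved discrete diffusion. \emph{NeurIPS}, 2025. arXiv:2506.08316.
\bibitem{arriola} M.~Arriola and V.~Kuleshov. Set diffusion: Interpolating token orderings between autoregression and diffusion for fast and flexible decoding. \emph{ICML}, 2026. arXiv:2607.01775.
\bibitem{austin} J.~Austin, D.~D. Johnson, J.~Ho, D.~Tarlow and R.~van den Berg. Structured denoising diffusion models in discrete state-spaces. \emph{NeurIPS}, 2021.
\bibitem{chen} Z.~Chen, H.~Yuan, Y.~Li, Y.~Kou, J.~Zhang and Q.~Gu. Fast sampling via discrete non-Markov diffusion models with predetermined transition time. arXiv:2312.09193, 2023.
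\bibitem{garg} P.~Garg, B.~Kohli and S.~Sarawagi. Masked diffusion models are secretly learned-order autoregressive models. arXiv:2511.19152, 2025.
\bibitem{hong} C.~Hong, S.~Lee and J.~C. Ye. Unifying masked diffusion models with various generation orders and beyond. \emph{ICML}, 2026. arXiv:2602.02112.
\bibitem{hoogeboom} E.~Hoogeboom, A.~A. Gritsenko, J.~Bastings, B.~Poole, R.~van den Berg and T.~Salimans. Autoregressive diffusion models. \emph{ICLR}, 2022. arXiv:2110.02037.
\bibitem{joint} \emph{Joint discrete diffusion}. arXiv:2612.29437, 2026.
\bibitem{kim} J.~Kim, K.~Shah, V.~Kontonis, S.~Kakade and S.~Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. arXiv:2502.06768, 2025.
\bibitem{ou} J.~Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. \emph{ICLR}, 2025. arXiv:2406.03736.
\bibitem{sahoo} S.~S. Sahoo et al. Simple and effective masked diffusion language models. \emph{NeurIPS}, 2024. arXiv:2406.07524.
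\bibitem{shi} J.~Shi, K.~Han, Z.~Wang, A.~Doucet and M.~K. Titsias. Simplified and generalized masked diffusion for discrete data. \emph{NeurIPS}, 2024.
\bibitem{sohl} J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan and S.~Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}, 2015.
\bibitem{turok} G.~Turok, Y.~Schiff, C.~De Sa and V.~Kuleshov. DUEL: Exact likelihood reshapes masked diffusion scaling laws and beyond. arXiv:2603.01367, 2026.
\bibitem{wang} Z.~Wang, J.~Shi, N.~Heess, A.~Gretton and M.~K. Titsias. Learning-order autoregressive models with application to molecular graph generation. \emph{ICML}, 2025.
\bibitem{zheng} K.~Zheng et al. Masked diffusion models are secretly time-agnostic masked models and exploit inaccurate categorical sampling. \emph{ICLR}, 2025. arXiv:2409.02908.
\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

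For a shared schedule, Hoogeboom et al.\ \cite{hoogeboom} relate absorbing diffusion to any-order autoregression by describing a trajectory through its transition times. We take this description from them. The law of these times in terms of the schedule appears in \cite{chen}. Other proofs for a shared schedule start from the integral loss and use Beta integrals and counts of permutations \cite{ou,zheng,kim,turok}, which rely on symmetry between positions. Rewriting the forward chain through its posteriors is a standard step that goes back to \cite{sohl}. That masked diffusion has the correct jump times built in, and learns only where to jump, is the main observation of Amin et al.\ \cite{amin}.

The multivariate theorem is due to Garg et al.\ \cite{garg}, and theirs is the only earlier proof of it that we know. Their telescoping reaches the one-token case of our \eqref{eq:finite}, and our sorting step is theirs. Hong et al.\ \cite{hong} derive the integral loss for more general schedules and recover a fixed order as a limit. Arriola and Kuleshov \cite{arriola} generate orders by sorting independent reveal times, and derive the multivariate ELBO by cases on each transition. For a shared schedule and finitely many steps, Ahmed et al.\ \cite{ahmed} multiply out the reveal probabilities position by position and write the likelihood as an average over reveal sets, a close relative of \eqref{eq:finite}. In \cite{arriola,joint}, a model is defined as a mixture over reveal orders and bounded by Jensen's inequality. Our contribution is the short route from \eqref{eq:elbo} and \eqref{eq:int} to the multivariate identity. It uses no result of these papers.

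\section{Proofs}\label{app:proofs}

Write $\sigma_\ell=\lceil T\tau_\ell\rceil/T$ for $\tau_\ell$ rounded up to the grid. By \eqref{eq:forward}, this is the smallest grid time at which the forward process has position $\ell$ masked. A Markov chain read backwards is Markov, so the forward chain read backwards starts at the all-mask sequence and has kernels $q(\x_{t_{j-1}}\mid\x_{t_j},\x_0)$. The two proofs below are independent of each other.

\begin{proof}[Proof of Proposition~\ref{prop:times}]
Under either kernel in \eqref{eq:kernels}, each masked position $\ell$ is revealed independently with probability $r_\ell$, whatever the tokens are. The sets of masked positions therefore evolve in the model exactly as in the forward chain read backwards. Hence $(t^*_\ell)_\ell$ has the law of $(\sigma_\ell)_\ell$. For a grid time $t$, we have $\sigma_\ell\le t$ if and only if $\tau_\ell\le t$. Finally, $0\le\sigma_\ell-\tau_\ell<1/T$.
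\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
The positions masked at time $\tau_{\pi(i)}$ are $\pi(i),\dots,\pi(L)$, so $\x_{\tau_{\pi(i)}}=\x_{\pi(<i)}$. The tower property and the substitution $\ell=\pi(i)$ give
\begin{equation}\label{eq:once}
\Lord=\E\sum_{\ell}c_\ell(\x_{\tau_\ell},\tau_\ell).
\end{equation}

(a) The denominator in \eqref{eq:elbo} is the probability of the forward trajectory. Read backwards, it equals $\prod_j q(\x_{t_{j-1}}\mid\x_{t_j},\x_0)$. By \eqref{eq:kernels}, the numerator is this same product, with an extra factor $\mu_\ell(\x_0^\ell\mid\x_{t_j},t_j)$ whenever the step from $t_j$ to $t_{j-1}$ reveals position $\ell$. This happens exactly once for each $\ell$, at $t_j=\sigma_\ell$. Hence
\begin{equation}\label{eq:finite}
\LT=\E\sum_\ell c_\ell(\x_{\sigma_\ell},\sigma_\ell).
\end{equation}
As $T\to\infty$ we have $\sigma_\ell\to\tau_\ell$, and $\x_{\sigma_\ell}=\x_{\tau_\ell}$ once $1/T$ is smaller than every gap between masking times. Since $\tau_\ell$ has a density, it is almost surely a continuity point of each of the finitely many functions $c_\ell(\z,\cdot)$. By bounded convergence, \eqref{eq:finite} tends to \eqref{eq:once}.

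(b) Fix $\ell$, let $\z_t$ be $\x_t$ with position $\ell$ set to $\m$, and put $g(t)=\E\,c_\ell(\z_t,t)$. The process $(\z_t)$ is independent of $\tau_\ell$, and $\z_t=\x_t$ whenever $\tau_\ell\le t$. Therefore
\[
\E\big[\mathbf 1\{\x_t^\ell=\m\}\,c_\ell(\x_t,t)\big]=(1-\alpha_{t,\ell})\,g(t),
\qquad
\E\,c_\ell(\x_{\tau_\ell},\tau_\ell)=\int_0^1(-\alpha'_{t,\ell})\,g(t)\dd t,
\]
the second by Tonelli's theorem. So \eqref{eq:int} and \eqref{eq:once} agree term by term.

(c) Without time dependence, the inner expectation in $\Lord$ is that of a constant, so $\Lord=-\E_\pi[LL_\pi(\x_0)]$. Part (b) applies, and so does (a) if all costs are finite. Suppose instead that some $c_\ell(\z)$ is infinite. The schedules are strictly decreasing, so every order has positive probability, and $\Lord=\infty$. For $T\ge2$ the event $\x_{1/T}=\z$ also has positive probability, and it forces $\sigma_\ell=1/T$. Identity \eqref{eq:finite}, whose derivation did not use regularity, then gives $\LT=\infty$.
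\end{proof}

\end{document}
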